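# Nonredundant Multiscale Local Polynomial Decompositions for Hölder classes on arbitrary multivariate designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multiscale local polynomial transform obtains smooth reconstructions from irregularly spaced data by using more coefficients than observations. We show that this redundancy is not needed to characterise Hölder smoothness. Fix a dimension $d$ and a non-integer exponent $s>0$. For every set of $n$ points in $\mathbb R^d$ we construct a basis of exactly $n$ windowed polynomials, each with its own bandwidth, in which the largest coefficient of a data vector is equivalent to the least $C^s$ norm of an interpolant. The constants depend on $s$ and $d$ only. After a precomputation on the design, the forward and inverse transforms cost $O(n)$ operations per dyadic scale. The basis is not orthogonal, and it depends on $s$. We prove that this dependence cannot be avoided: if $d\ge2$, no linear transform, redundant or not, is stable uniformly over designs for two non-integer exponents of which the larger exceeds one.

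## 1 Introduction

A wavelet transform on a regular grid maps $n$ values onto $n$ coefficients, and the sizes of these coefficients measure smoothness [Daubechies, 1992]. On irregular grids, the lifting scheme [Sweldens, 1998] keeps the first property, but the second comes to depend on the grid [Daubechies et al., 1999]. Jansen and Amghar [2017], following Jansen [2013], give up the first property instead. They predict by local polynomials and let the bandwidths define the scales. They keep an overcomplete set of offsets, because critical subsampling may make the reconstruction rough. They name multivariate data as a next step.

This paper asks whether both properties can be had on every multivariate design. The difficulty is that scattered points may lie close to a curve or a surface, which may change with location and scale. A local polynomial fit is then nearly singular. Its weak directions cannot simply be dropped, because a tiny, almost collinear cluster may fix a normal derivative, and thereby constrain the data far away.

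Theorem 1 gives a positive answer for each non-integer Hölder exponent $s$. In particular, the trace of $C^s(\mathbb R^d)$ on any $n$ points is isomorphic to $\ell_\infty^n$, with a constant that depends neither on $n$ nor on the points. Theorem 2 shows that a third familiar property of wavelets, that one transform serves a range of exponents, is lost in the plane once the range extends above one.

Bases that identify Hölder spaces with sequence spaces go back to Ciesielski [1960]. Bases on closed sets have been constructed under Markov's inequality, which excludes the degeneracy just described [Jonsson, 1998, 2004]. For $s<1$ no derivatives are involved, and isomorphism results are known for doubling metric spaces [Albiac et al., 2021]. Samplets [Harbrecht and Multerer, 2025] are orthonormal and have vanishing moments on any design, but they are not smooth across cluster boundaries. Multilevel kernel interpolation [Floater and Iske, 1996] is smooth and has Newton-type bases [Gollwitzer et al., 2026], but its analysis usually assumes quasi-uniform points.

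The closest results for arbitrary sets concern Whitney's extension problem. Bounded linear extension operators exist [Brudnyi and Shvartsman, 1997, Fefferman, 2005, 2009a], even with bounded depth [Luli, 2010]. For $C^m$, they can be computed quickly [Fefferman and Klartag, 2009], and the trace norm can be read from $O(n)$ subsets of bounded size [Fefferman, 2009b]. These descriptions are redundant. In the Hölder case they exhibit the trace space as a complemented subspace of $\ell_\infty$, which does not by itself give a basis with a uniform constant. In general, that step is the finite-dimensional $P_\lambda$ problem [Zippin, 2003].

Our proof uses none of these theorems, but it borrows two ideas from that literature. One is an induction on the polynomial directions that the data determine [Fefferman, 2005]; see Carruth et al. [2020] for a coordinate-free form. The other is the use of places where the local scale is nearly minimal, the keystone cubes of Fefferman et al. [2014]. We combine them with coarse-to-fine residual correction, and with an exchange of basis functions that keeps their number equal to $n$.

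Section 2 states the results. Section 3 develops a lifting step that passes from small bandwidths to larger ones. Section 4 chooses the bandwidths and proves Theorem 1. Section 5 proves Theorem 2, and Section 6 summarises the algorithm and its limitations. Two proofs are placed in appendices.

## 2 Multiscale decompositions on scattered data

### 2.1 Forward and inverse transform

Write $s=m+\alpha$, with $m\ge0$ an integer and $0<\alpha<1$. Let $\mathcal P$ be the polynomials on $\mathbb R^d$ of degree at most $m$, and let $D=\dim\mathcal P$. Balls $B(x,\ell)$ are open. Constants $C$ and $c$ depend only on the exponents and the dimension, and may change from line to line.

The space $\dot C^s$ consists of the $m$ times continuously differentiable functions for which
$$[F]=\max_{|\beta|=m}\ \sup_{x\ne y}\frac{|\partial^\beta F(x)-\partial^\beta F(y)|}{|x-y|^\alpha}$$
is finite. We put $\|F\|_s=[F]+\max_{|\beta|\le m}\sup|\partial^\beta F|$. The Taylor polynomial of degree $m$ at $x$ is $T_xF$. Its size at bandwidth $\ell$ is
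$$|F|_{x,\ell}=\Big(\sum_{|\beta|\le m}\ell^{2(|\beta|-s)}|\partial^\beta F(x)|^2\Big)^{1/2}.$$
On $\mathcal P$ this is a Euclidean norm.

A *design* is a set $E\subset\mathbb R^d$ of $n\ge2$ points. For $f\in\mathbb R^E$, the trace norm $\|f\|_{s,E}$ and seminorm $[f]_{s,E}$ are the infima of $\|F\|_s$ and $[F]$ over all $F$ with $F|_E=f$. Let $\delta$ be the smaller of $1$ and the least distance between design points. The number of dyadic scales is $J=1+\log_2(1/\delta)$.

**Definition 1** *A* window *on $B(z,\rho)$ is a $C^\infty$ function $\theta$, compactly supported in that ball, with $|\partial^\beta\theta|\le C\rho^{-|\beta|}$ for $|\beta|\le m+1$. An* atom *with centre $z$ and bandwidth $\rho$ is a product $\theta P$ of such a window and a polynomial $P\in\mathcal P$ with $|P|_{z,\rho}\le1$. A family of atoms has* overlap *at most $K$ if, for every $t>0$, each point of $\mathbb R^d$ lies in the balls of at most $K$ atoms with bandwidth in $[t,2t)$.*

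**Theorem 1** *Let $d\ge1$ and let $s>0$ be non-integer. For every design $E\subset\mathbb R^d$ of $n$ points there are atoms $g_1,\dots,g_n$ whose restrictions form a basis of $\mathbb R^E$. They have centres in $E$, bandwidths in $[\delta/2,1/2]$ and overlap at most $C$. If $f=\sum_ic_ig_i$ on $E$, then*
$$C^{-1}\max_i|c_i|\ \le\ \|f\|_{s,E}\ \le\ \Big\|\sum_ic_ig_i\Big\|_s\ \le\ C\max_i|c_i|. \tag{1}$$
*After a precomputation on $E$, of cost polynomial in $n$ and $J$, the maps $f\mapsto c$ and $c\mapsto f$ take at most $CnJ$ operations. The constant $C$ depends only on $s$ and $d$.*

Operations are counted in exact real arithmetic, with powers and fixed cutoff functions evaluated at unit cost.

There is also a version with $m+1$ exact vanishing moments. Its coefficients serve as a complete, linearly independent set of multivariate divided differences.

**Corollary 1** *In the setting of Theorem 1, let $n_0=\dim(\mathcal P|_E)$. There are $n-n_0$ atoms, with overlap at most $C$, such that every $f\in\mathbb R^E$ is uniquely the sum of an element of $\mathcal P|_E$ and a combination $\sum_id_ig_i|_E$. Moreover,*
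$$C^{-1}\max_i|d_i|\le[f]_{s,E}\le C\max_i|d_i|.$$

To state the limitation, we admit arbitrary linear transforms, including overcomplete pyramids.

**Definition 2** *A* linear decomposition *on $E$ is a finite family of vectors $g_\lambda\in\mathbb R^E$ and linear functionals $u_\lambda$ such that $f=\sum_\lambda u_\lambda(f)g_\lambda$ for all $f$. It is* $s$-stable with constant $\Gamma$ *if there are weights $w_\lambda>0$ such that, for all $f$ and all coefficient vectors $c$,*
$$|u_\lambda(f)|\le w_\lambda\|f\|_{s,E},\qquad \Big\|\sum_\lambda c_\lambda g_\lambda\Big\|_{s,E}\le\Gamma\max_\lambda\frac{|c_\lambda|}{w_\lambda}.$$

**Theorem 2** *Let $d\ge2$, and let $0<s_1<s_2$ be non-integers with $s_2>1$. For arbitrarily large $n$ there is a design of $n$ points in a fixed ball of $\mathbb R^d$ with the following property. If a linear decomposition on it is both $s_1$-stable and $s_2$-stable with constant $\Gamma$, with separate weights for the two exponents, then*
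$$\Gamma\ge c\,\frac{\log n}{\log\log n}.$$

### 2.2 Properties of atoms

**Lemma 1** *Let $F\in\dot C^s$.*

*(a) If $\ell\le L$, then $(\ell/L)^s|F|_{x,\ell}\le|F|_{x,L}\le(\ell/L)^\alpha|F|_{x,\ell}$.*

*(b) If $|x-y|\le10\ell$, then $|F-T_xF|_{y,\ell}\le C[F]$ and $|F|_{y,\ell}\le C([F]+|F|_{x,\ell})$.*

*(c) If $\theta$ is a window on $B(x,\ell)$, then $[\theta F]+\sup_y|\theta F|_{y,\ell}\le C([F]+|F|_{x,\ell})$.*

*(d) Let $G=\sum_ic_ig_i$ be a finite combination of atoms with overlap at most $K$, and let $|c_i|\le1$. Then $[G]\le CK$. Also $|G|_{x,\ell}\le CK$ if all bandwidths are at most $\ell$.*

**Proof.** See Appendix A.

### 2.3 Bases adapted to a bandwidth function

A *bandwidth function* is a map $h:E\to[\delta,1]$ with $|h(x)-h(y)|\le|x-y|$. It defines the norm
$$\|F\|_{(h)}=[F]+\max_{x\in E}|F|_{x,h(x)}.$$

**Definition 3** *An* $h$-basis with constant $K\ge1$ *consists of $n$ atoms $g_i$, with centres $z_i\in E$ and bandwidths $\rho_i$, whose restrictions form a basis of $\mathbb R^E$. The atoms and their coordinate functionals $u_i$ must satisfy:*

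- *(B1) $\delta/2\le\rho_i\le h(z_i)/2$, and the overlap is at most $K$;*
- *(B2) $u_i(f)$ depends only on the values of $f$ in $B(z_i,h(z_i)/2)$;*
- *(B3) $|u_i(F)|\le K\|F\|_{(h)}$ for all $F\in\dot C^s$.*

Here $u_i(F)$ means $u_i(F|_E)$. Condition (B3) has the local form
$$|u_i(F)|\le CK\big([F]+|F|_{z_i,h(z_i)}\big). \tag{2}$$
Indeed, multiply $F$ by a window on $B(z_i,3h(z_i)/4)$ that equals one on $B(z_i,h(z_i)/2)$. This leaves $u_i(F)$ unchanged. As $h\ge h(z_i)/4$ at design points in the larger ball, Lemma 1(a,c) gives (2).

Fix a smooth $\chi$ with values in $[0,1]$, compactly supported in $B(0,1/2)$ and equal to one on $B(0,1/4)$. For $h\equiv\delta$, the atoms
$$g_x=(\delta/2)^s\chi\big((\cdot-x)/\delta\big),\qquad x\in E, \tag{3}$$
form an $h$-basis with constant $C$. Our aim is to reach $h\equiv1$ in $D$ steps, however many scales lie in between.

## 3 Subsampling and prediction

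Throughout this section we fix an $h$-basis with constant $K$ and an integer $1\le r\le D$. A parameter $A\ge100$ will be chosen in terms of $K$, $s$ and $d$.

### 3.1 Anchors and pivots

Run through $E$ in order of nondecreasing $h$. Accept a point $x$ if its distance to every previously accepted point exceeds $A^2h(x)$. The accepted points are the *anchors*. They have three properties.

- (A1) Distinct anchors satisfy $|a-b|>A^2\max\{h(a),h(b)\}$.
- (A2) Every $x\in E$ has an anchor $a$ with $h(a)\le h(x)$ and $|x-a|\le A^2h(x)$.
- (A3) If $a$ is an anchor and $y\in E\cap B(a,5h(a))$, then $h(y)\ge h(a)/2$.

The first two follow from the selection rule. If (A3) failed, (A2) applied to $y$ would give a different anchor within $(5+A^2/2)h(a)$ of $a$, contrary to (A1).

The next lemma gives an alternative at each anchor. Either $r$ existing coefficients measure $r$ polynomial directions well, or many nearly polynomial functions vanish on the design at twice the current bandwidth.

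**Lemma 2** *There is $K_1\ge1$, depending only on $K,s,d$, such that at every anchor $a$ at least one of the following holds.*

*(i) There is a set $I_a$ of $r$ indices, with centres in $B(a,5h(a))$, such that $\Lambda_a=(u_i)_{i\in I_a}$ uses only values in $B(a,8h(a))$. The restriction of $\Lambda_a$ to $\mathcal P$ has a linear right inverse $\Xi_a:\mathbb R^r\to\mathcal P$, and*
$$|\Lambda_aF|\le K_1\big([F]+|F|_{a,h(a)}\big),\qquad|\Xi_av|_{a,h(a)}\le K_1|v|. \tag{4}$$

*(ii) There is a subspace of $\dot C^s$ of dimension $D-r+1$ whose elements $Z$ vanish on $E\cap B(a,2h(a))$ and satisfy $[Z]\le|Z|_{x,2h(a)}$ for all $x\in B(a,2h(a))$.*

In case (i) we say that $a$ *has $r$ pivots*.

**Proof.** Let $I$ contain the indices for which $B(z_i,\rho_i)$ meets $B(a,2h(a))$. For $i\in I$,
$$|z_i-a|<2h(a)+\tfrac12h(z_i)\le\tfrac52h(a)+\tfrac12|z_i-a|.$$
Thus $|z_i-a|<5h(a)$, and $h(a)/2\le h(z_i)\le6h(a)$ by (A3) and the Lipschitz condition. Hence $u_i$ uses only values in $B(a,8h(a))$. By (2) and Lemma 1(a,b), $|u_i(F)|\le CK([F]+|F|_{a,h(a)})$.

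View the $u_i$, $i\in I$, as vectors in the dual of $(\mathcal P,|\cdot|_{a,h(a)})$. Select them one at a time, each at distance more than $\varepsilon$ from the span of those already selected. The number $\varepsilon$ is fixed below.

Suppose that $r$ vectors can be selected. The resulting map has singular values at most $CK$, with product at least $\varepsilon^r$. Its least singular value is then at least $\varepsilon^r/(CK)^{r-1}$, which gives (i).

Otherwise the selection stops earlier. The common kernel of the selected vectors contains a space $W\subset\mathcal P$ of dimension $D-r+1$. On $W$ we have $|u_i(P)|\le\varepsilon|P|_{a,h(a)}$ for every $i\in I$. For $P\in W$ put
$$G_P=\sum_{i\in I}u_i(P)g_i,\qquad Z_P=P-G_P.$$
The basis expansion of $P|_E$ shows that $Z_P$ vanishes on $E\cap B(a,2h(a))$. For $x$ in that ball, Lemma 1 gives
$$[G_P]+|G_P|_{x,2h(a)}\le CK\varepsilon|P|_{a,h(a)},\qquad|P|_{x,2h(a)}\ge c|P|_{a,h(a)}.$$
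Choose $\varepsilon=c/(2CK)$. Then $P\mapsto Z_P$ is injective, and $[Z_P]=[G_P]\le|Z_P|_{x,2h(a)}$. This is (ii). □

### 3.2 Local polynomial prediction

**Definition 4** *A bandwidth function $H$ is* $q$-blind *if every $x\in E$ has a $q$-dimensional space $\mathcal Z_x\subset\dot C^s$ of functions $Z$ that vanish on $E\cap B(x,H(x))$ and satisfy $[Z]\le|Z|_{x,H(x)}$.*

Such a function is determined by $T_xZ$, since $T_xZ=0$ forces $[Z]=0$ and hence $Z=0$. Lemma 1(a) improves the defining inequality at smaller bandwidths:
$$[Z]\le(\ell/H(x))^\alpha|Z|_{x,\ell},\qquad Z\in\mathcal Z_x,\quad\ell\le H(x). \tag{5}$$

The rest of this section proves the following lifting step.

**Proposition 1** *Given $K$, there are $A$ and $K'$, depending only on $K,s,d$, with the following property. Suppose that every anchor with $h(a)<1$ has $r$ pivots. Then every $(D-r)$-blind bandwidth function $H\ge h$ has an $H$-basis with constant $K'$.*

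Let $\ell_k=R^{-k}$ for $k\in\mathbb Z$. The ratio $R\ge8$ depends only on $s$ and $d$, and is fixed in Appendix B. An anchor $a$ is *active* at level $k$ if
$$Ah(a)\le\ell_k\le H(a)/A. \tag{6}$$
Active anchors have $h(a)<1$, so they have pivots. At most $J$ levels contain active anchors, and all these levels have $k\ge1$.

For an active anchor, define the prediction $\Pi_{k,a}f$ as the polynomial $P$ that minimises $|P|_{a,\ell_k}$ subject to $\Lambda_aP=\Lambda_af$. This is a linear map. Its range $V_{k,a}$ is the orthogonal complement of $\ker(\Lambda_a|_{\mathcal P})$ in that norm, and has dimension $r$.

The prediction need not be close to the Taylor polynomial. It becomes close after adding a function that vanishes on the nearby design points.

**Lemma 3** *Suppose that $\eta=K_1^2A^{-\alpha}\le1/2$, and let $a$ be active at level $k$. For $F\in\dot C^s$ put $\nu=[F]+|F|_{a,\ell_k}$. There is $Z\in\mathcal Z_a$ such that*
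$$|\Pi_{k,a}F|_{a,\ell_k}\le\nu,\qquad|Z|_{a,\ell_k}\le2\nu,\qquad|F-\Pi_{k,a}F-Z|_{a,\ell_k}\le2\eta\nu.$$

**Proof.** Write $|\cdot|$ for $|\cdot|_{a,\ell_k}$, and define the polynomial
$$\widetilde TF=T_aF+\Xi_a\Lambda_a(F-T_aF).$$
Then $\Lambda_a\widetilde TF=\Lambda_aF$. By (4), (6) and Lemma 1(a), $|F-\widetilde TF|\le\eta[F]$.

For $Z\in\mathcal Z_a$ we have $\Lambda_aZ=0$, because $8h(a)\le H(a)$. By (5), $[Z]\le\eta|Z|$, so that $|\widetilde TZ|\ge|Z|/2$. Thus $\widetilde T$ maps $\mathcal Z_a$ injectively into $\ker(\Lambda_a|_{\mathcal P})$. Both spaces have dimension $D-r$, so the map is onto.

The orthogonal decomposition of $\widetilde TF$ therefore reads
$$\widetilde TF=\Pi_{k,a}F+\widetilde TZ$$
for some $Z\in\mathcal Z_a$. Both terms have norm at most $|\widetilde TF|\le\nu$. Hence $|Z|\le2\nu$ and $[Z]\le\nu$. The last estimate follows from $F-\Pi_{k,a}F-Z=(F-\widetilde TF)-(Z-\widetilde TZ)$. □

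### 3.3 Critical subsampling

Going from coarse to fine, let $N_k$ be a maximal set of anchors active at level $k$ with mutual distances at least $\ell_k$. Require it to contain all members of $N_{k-1}$ that are still active. Put $N=\bigcup_kN_k$, and let $k(a)$ be the first level at which $a\in N$ appears.

Fix a smooth $\phi$ with values in $[0,1]$, compactly supported in $B(0,4)$ and equal to one on $B(0,3)$. Order $N_k$ arbitrarily. With $\phi_a=\phi((\cdot-a)/\ell_k)$ and $\chi_a=\chi((\cdot-a)/\ell_k)$, set
$$\theta_{k,a}=\chi_a+\Big(1-\sum_{b\in N_k}\chi_b\Big)\,\phi_a\prod_{b\in N_k,\ b<a}(1-\phi_b),\qquad a\in N_k.$$
By separation, $\theta_{k,a}$ is a window on $B(a,4\ell_k)$, with a constant independent of $R$ and $A$. For any anchor $b$ we have:

- (W1) If $b$ is active at level $k$, then $\sum_{a\in N_k}\theta_{k,a}=1$ on $B(b,2\ell_k)$.
- (W2) If $b\in N_k$, then on $B(b,8h(b))$ the window $\theta_{k,b}$ equals one and the other windows of level $k$ vanish.
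- (W3) If $\ell_k<Ah(b)$, then all windows of level $k$ vanish on $B(b,8h(b))$.

For (W1), maximality puts $b$ within $\ell_k$ of $N_k$, and the sum of the products telescopes. For (W2), the $\chi_a$ have disjoint supports and $8h(b)\le\ell_k/4$. For (W3), $b\notin N_k$, and (A1) gives $|a-b|>A^2h(b)>4\ell_k+8h(b)$ for $a\in N_k$.

The forward step starts from $f_1=f$ and subtracts the predictions:
$$f_{k+1}=f_k-\sum_{a\in N_k}\theta_{k,a}\Pi_{k,a}f_k\qquad\text{on }E. \tag{7}$$
By (W2), $\Lambda_bf_{k+1}=0$ for $b\in N_k$. An anchor leaves the nets only when $\ell_k<Ah(b)$, and from then on (W3) keeps its pivots equal to zero. Hence $\Pi_{k,a}f_k=0$ unless $k=k(a)$. Also, the final residual $f_\infty$ has zero coordinates on $I_*=\bigcup_{a\in N}I_a$. Therefore
$$f=\sum_{a\in N}\theta_{k(a),a}\Pi_{k(a),a}f_{k(a)}+\sum_{i\notin I_*}u_i(f_\infty)g_i\qquad\text{on }E. \tag{8}$$

For each $a\in N$, remove the $r$ atoms indexed by $I_a$. Insert the $r$ atoms $\theta_{k(a),a}P$, where $P$ runs through an orthonormal basis of $V_{k(a),a}$. The sets $I_a$ are disjoint by (A1), so there are still exactly $n$ atoms. By (8) they span $\mathbb R^E$. They thus form a basis, and (8) gives its coordinates.

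### 3.4 Stability

**Lemma 4** *For a suitable $R=R(s,d)$ and a sufficiently large $A=A(K,s,d)$, there is $K_2=K_2(K,s,d)$ with the following property. If $f=F|_E$ with $F\in\dot C^s$, then*
$$|\Pi_{k,a}f_k|_{a,\ell_k}\le K_2\|F\|_{(H)}\qquad\text{for all }k\text{ and }a\in N_k,$$
*and $f_\infty$ has an extension $F_\infty$ with $\|F_\infty\|_{(h)}\le K_2\|F\|_{(H)}$.*

**Proof.** See Appendix B.

**Proof of Proposition 1.** The new atoms have bandwidths $4\ell_{k(a)}\in[\delta,H(a)/2]$, and they add at most $C$ to the overlap. This gives (B1). Condition (B3) follows from (8), Lemma 4 and (B3) for the old basis.

It remains to check (B2). The polynomial at $a\in N$ depends on the data in $B(a,8h(a))$ and on the polynomials at earlier anchors $b$ whose windows meet this ball. Such $b$ satisfy $k(b)<k(a)$ and $|a-b|\le5\ell_{k(b)}$. Follow these dependencies and sum a geometric series with ratio $1/R$. We find that only balls $B(b,8h(b))$ with $b\in N$, $k(b)\le k(a)$ and $|a-b|\le6\ell_{k(b)}$ are used.

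A retained coordinate $u_i(f_\infty)$ uses the data in $B(z_i,h(z_i)/2)$ and the polynomials whose windows meet this ball. If the window at $a$ does so, then $|z_i-a|\le4\ell_{k(a)}+h(z_i)/2$. The Lipschitz condition and (6) give
$$|z_i-a|\le9\ell_{k(a)}. \tag{9}$$

In both cases, each ball $B(b,8h(b))$ used by a coordinate with centre $z$ has $|z-b|\le15\ell_{k(b)}$. It therefore lies in $B(z,16\ell_{k(b)})$. Since $H(z)\ge H(b)-|z-b|\ge(A-15)\ell_{k(b)}$, it lies in $B(z,H(z)/2)$. □

## 4 The choice of the bandwidths

The constant $K'$ in Proposition 1 does not depend on $H$. We can therefore enlarge $H$ and rebuild the basis as often as needed, until one more pivot is available at each anchor.

**Proof of Theorem 1.** For $r=1,\dots,D$ we construct a bandwidth function $h_r$ and an $h_r$-basis with constant $K^{(r)}=K^{(r)}(s,d)$ such that

- $h_r$ is $(D-r)$-blind;
- every anchor with $h_r(a)<1$ has $r$ pivots.

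The anchors are formed with the value of $A$ that Proposition 1 assigns to $K^{(r)}$.

For $r=1$ take $h_1\equiv\delta$ and the basis (3). The polynomials vanishing at $x$ show that $h_1$ is $(D-1)$-blind. Alternative (ii) of Lemma 2 is impossible, since $T_a$ would map a $D$-dimensional space injectively into the polynomials vanishing at $a$. So every anchor has one pivot.

Given stage $r<D$, start with $H=h_r$. Apply Proposition 1 to the $h_r$-basis, obtaining an $H$-basis with constant $K^{(r+1)}$. Then run the selection of Lemma 2 in this new basis, with $r+1$ in place of $r$, at all anchors of $H$ with $H(a)<1$. If it always produces $r+1$ pivots, set $h_{r+1}=H$.

Otherwise (ii) holds at some such anchor $a$, with a space of dimension $D-r$. Replace $H$ by
$$H'(x)=\max\big\{H(x),\ \min\{1,\ 2H(a)-|x-a|\}\big\}. \tag{10}$$
This is a bandwidth function, and it is again $(D-r)$-blind. Indeed, where $H'(x)>H(x)$ we have $B(x,H'(x))\subset B(a,2H(a))$, and the functions in (ii) satisfy
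$$[Z]\le|Z|_{x,2H(a)}\le|Z|_{x,H'(x)}.$$

Repeat, each time starting from the same $h_r$-basis, so that the constant remains $K^{(r+1)}$. Each round doubles $H$ at a design point or raises it to one, and $H$ never decreases. The loop therefore stops after at most $nJ$ enlargements. This completes stage $r+1$.

The function $H\equiv1$ is $0$-blind. A last application of Proposition 1, with $r=D$, gives an $H$-basis with constant $C$. Condition (B3) is the first inequality of (1). The second holds by definition, and the third is Lemma 1(d).

Each round of the construction consists of greedy selections and linear algebra on matrices of size $O(n)$. The spaces $\mathcal Z_x$ occur only in the analysis. So the precomputation is polynomial in $n$ and $J$.

To apply a lifting step, store the old coordinates $u_i(g)$ of its new atoms $g$. By (9), each $i$ has at most $C$ nonzero entries per level. Recursion (7), carried out on the old coordinates, then costs at most $CnJ$ operations, and there are $D$ steps. For the inverse transform, each design point lies in the supports of at most $CJ$ atoms. □

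**Proof of Corollary 1.** The statement is invariant under dilation, with atoms rescaled as $t^sg(\cdot/t)$. So assume $\operatorname{diam}E=1$ and take the basis of Theorem 1.

Form the $n\times n_0$ matrix of coordinates of a basis of $\mathcal P|_E$. Choose a set $I_0$ of $n_0$ rows with maximal absolute determinant. By Cramer's rule,
$$\max_i|u_i(P)|\le n_0\max_{i\in I_0}|u_i(P)|,\qquad P\in\mathcal P.$$
Given $f$, let $P|_E$ be determined by $u_i(P)=u_i(f)$ for $i\in I_0$, and put $d_i=u_i(f-P)$ for $i\notin I_0$. This is the required unique decomposition, and $|d_i|\le C\|f\|_{s,E}$.

The $d_i$ vanish on polynomials. We may thus replace an extension $F$ of $f$ by $\theta\cdot(F-T_xF)$, where $x\in E$ and $\theta$ is a window on $B(x,2)$ equal to one on $E$. Lemma 1(c) gives $|d_i|\le C[F]$. The reverse inequality is Lemma 1(d). □

## 5 The dependence on the exponent

We construct a design in which the same $2M$ numbers behave as an arbitrary bounded sequence for $s_1$, and as samples of a smooth normal derivative for $s_2$.

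**Proof of Theorem 2.** We work in a coordinate plane and extend test functions constantly in the other variables. Put $m=\lfloor s_2\rfloor\ge1$ and $\gamma=s_2-1$. Fix $\sigma$ with $\max\{1,s_1\}<\sigma<s_2$.

Let $M$ be a power of two, and let $x_j=j/M$ for $0\le j<2M$. Take $\eta>0$ sufficiently small in terms of $M$, and set $\varepsilon=\eta^\sigma$. The design consists of the points
$$(x_j,\varepsilon),\qquad(x_j+i\eta,0),\quad1\le i\le m+1,$$
so that $n=2(m+2)M$.

For $b\in\mathbb R^{2M}$, let $\iota b$ equal $\varepsilon b_j$ at $(x_j,\varepsilon)$ and zero at the other design points. Define
$$(\kappa f)_j=\varepsilon^{-1}\Big(f(x_j,\varepsilon)+\sum_{i=1}^{m+1}(-1)^i\binom{m+1}{i}f(x_j+i\eta,0)\Big).$$
Then $\kappa\iota$ is the identity. A difference of order $m+1$ with step $\eta$ is $O(\eta^s\|F\|_s)$ for both $s=s_1$ and $s=s_2$. Hence
$$\varepsilon(\kappa F)_j=F(x_j,\varepsilon)-F(x_j,0)+O(\eta^s\|F\|_s). \tag{11}$$

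With $\varrho=\varepsilon\eta^{-s_1}$ we obtain
$$\|\iota b\|_{s_1,E}\le C\varrho\|b\|_\infty,\qquad\|\kappa f\|_\infty\le C\varrho^{-1}\|f\|_{s_1,E}. \tag{12}$$
The first bound uses disjoint bumps of radius $\eta/2$ at the points $(x_j,\varepsilon)$. The second uses (11) and $\varepsilon^{\min\{1,s_1\}}\le\eta^{s_1}$.

Let $t$ be a power of two in $[1/M,1/m]$, and put $e_t(j)=\cos(\pi x_j/t)$. Write $(\Delta_tb)_j=b_{j+Mt}-b_j$. Then
$$\|\iota e_t\|_{s_2,E}\le Ct^{-\gamma},\qquad\max_{j<M}|(\Delta_t^m\kappa f)_j|\le Ct^\gamma\|f\|_{s_2,E}. \tag{13}$$
For the first bound, use the extension $y\,\chi(y/t)\cos(\pi x/t)$, with a univariate cutoff $\chi$. For the second, (11) gives
$$(\kappa F)_j=\partial_yF(x_j,0)+O\big((\varepsilon^{\min\{1,\gamma\}}+\eta^{s_2-\sigma})\|F\|_{s_2}\big).$$
For small $\eta$ the error is at most $M^{-\gamma}\|F\|_{s_2}$. The $m$th difference of $\partial_yF(\cdot,0)$ with step $t$ is $O(t^\gamma\|F\|_{s_2})$.

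Now take a decomposition as in the theorem, with weights $w_{1,\lambda}$ and $w_{2,\lambda}$. Necessarily $\Gamma\ge1$. Let $S_\tau f$ be the sum of the terms $u_\lambda(f)g_\lambda$ with $w_{2,\lambda}>\varrho\tau w_{1,\lambda}$. Definition 2 yields
$$\|S_\tau f\|_{s_2,E}\le\frac{\Gamma}{\varrho\tau}\|f\|_{s_1,E},\qquad\|f-S_\tau f\|_{s_1,E}\le\Gamma\varrho\tau\|f\|_{s_2,E}.$$
For $Q_\tau=\kappa S_\tau\iota$, it follows from (12) and (13) that
$$\max_{j<M}|(\Delta_t^mQ_\tau e_t)_j|\le C\Gamma t^\gamma/\tau,\qquad\|e_t-Q_\tau e_t\|_\infty\le C\Gamma\tau/t^\gamma. \tag{14}$$

Choose a power of two $L\ge2m$ with $C\Gamma L^{-\gamma/2}\le1/8$, for the constant in (14). This is possible with $\log L\le C\log(2\Gamma)$. Put
$$t_k=L^{-k},\qquad\tau_k=L^{-(k+1/2)\gamma},\qquad k_*=\lfloor\log M/\log L\rfloor,$$
and let $v_k=(Q_{\tau_k}-Q_{\tau_{k-1}})e_{t_k}$ for $1\le k\le k_*$. Since $\Delta_te_t=-2e_t$, (14) gives
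$$|(\Delta_{t_k}^mv_k)_j|\ge2^m\big(|e_{t_k}(j)|-\tfrac14\big),\qquad j<M.$$
The mean of $|e_{t_k}(j)|$ over $j<M$ is at least the mean of its square, which is at least $1/2$. Summing over $j$ and expanding the difference, we find
$$\sum_{j<2M}|v_k(j)|\ge M/4. \tag{15}$$

The operators $S_{\tau_k}-S_{\tau_{k-1}}$ use disjoint sets of indices $\lambda$. By $s_1$-stability and (12), $\|\sum_k\pm v_k\|_\infty\le C\Gamma$ for all choices of signs. Hence $\sum_k|v_k(j)|\le C\Gamma$ for every $j$. Together with (15), this gives $k_*\le C\Gamma$. Therefore
$$\log M\le(k_*+1)\log L\le C\Gamma\log(2\Gamma),$$
which implies the stated bound. □

## 6 Conclusions

### 6.1 Summary of the algorithm

The input is a design $E$ and a non-integer exponent $s$.

- **Initialise** with $h\equiv\delta$ and the basis (3), with one pivot at each anchor.
- **For** $r=1,\dots,D$, start with $H=h$, or with $H\equiv1$ if $r=D$, and **do**:
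  - **Subsample** the anchors of $h$ into the nets $N_k$, within the range (6).
  - **Predict** by the minimum norm polynomials that match the pivots, as in (7).
  - **Exchange** the $r$ pivot atoms at each net point for $r$ windowed polynomials at its first level.
  - **Test**, if $r<D$, for $r+1$ pivots at the anchors of $H$ with $H(a)<1$. On failure, enlarge $H$ by (10) and redo the step from the $h$-basis. On success, set $h=H$ and keep the new basis.

### 6.2 Discussion

By (1), shrinking the coefficients of a data vector in any manner produces a function whose $C^s$ norm is at most a fixed multiple of the trace norm of the data. In this sense, critical subsampling need not cause rough reconstructions on any design. Theorem 2 shows that adding redundancy would not remove the dependence on $s$.

The basis can also be used to smooth an estimator. Suppose that the regression function satisfies $\|F\|_s\le\Theta$. Its values lie in the parallelepiped $\max_i|c_i|\le C\Theta$. Euclidean projection of any estimate onto this convex set does not increase its squared error at the design points. The projection comes with an explicit extension of norm at most $C^2\Theta$.

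Some aims of Jansen and Amghar [2017] are not reached here. The pivots are selected for stability and do not reduce variance. The atoms are local, but a coefficient may use observations outside the support of its atom, and we prove no sparsity result for functions with jumps. The constants are large and have not been optimised. We do not know whether a basis satisfying the trace norm equivalence in (1) can always be chosen orthogonal in $\ell_2(E)$.

## A Proof of Lemma 1

Part (a) holds because $\alpha\le s-|\beta|\le s$ for $|\beta|\le m$.

Part (b) follows from Taylor's estimate
$$|\partial^\beta(F-T_xF)(y)|\le C[F]\,|x-y|^{s-|\beta|}$$
and from re-expanding the polynomial $T_xF$ at $y$.

For (c), put $\nu=[F]+|F|_{x,\ell}$. By (b), $|\partial^\beta F|\le C\nu\ell^{s-|\beta|}$ on $B(x,2\ell)$ for $|\beta|\le m$. Leibniz's rule gives the same bounds for $\theta F$ everywhere. These settle the Hölder quotient for pairs of points more than $\ell$ apart. For closer pairs we may assume that both points lie in $B(x,2\ell)$. Apply the mean value theorem to each factor in Leibniz's rule, except for the derivatives of $F$ of order $m$, for which we use $[F]$.

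For (d), an atom satisfies $|\partial^\beta g_i|\le C\rho_i^{s-|\beta|}$ for $|\beta|\le m+1$. So for $|\beta|=m$,
$$|\partial^\beta g_i(x)-\partial^\beta g_i(y)|\le C\min\{\rho_i^\alpha,\ |x-y|\rho_i^{\alpha-1}\}.$$
At most $2K$ atoms contribute in each dyadic range of bandwidths. As $0<\alpha<1$, the sum is at most $CK|x-y|^\alpha$. The second assertion follows by summing $|g_i|_{x,\ell}\le C(\rho_i/\ell)^\alpha$ over the balls that contain $x$. □

## B Proof of Lemma 4

In this proof, the constants $C$ do not depend on $R$, $A$ or $K$. Since $|F|_{x,H(x)/A}\le A^s\|F\|_{(H)}$, it suffices to obtain bounds depending only on $A,s,d$ under the normalisation
$$[F]\le1,\qquad|F|_{x,H(x)/A}\le1\quad(x\in E). \tag{16}$$

**Extensions of the residuals.** Let $F_k=F$ for $k\le1$. Given $F_k$ and $a\in N_k$, put $P_{k,a}=\Pi_{k,a}F_k$, and let $Z_{k,a}$ be the function that Lemma 3 provides for $F_k$. Define
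$$F_{k+1}=F_k-\sum_{a\in N_k}\theta_{k,a}(P_{k,a}+Z_{k,a}).$$
Because $4\ell_k\le H(a)$, the product $\theta_{k,a}Z_{k,a}$ vanishes on $E$. Hence $F_k$ extends $f_k$. The sequence is eventually constant, and its final value is $F_\infty$.

With $Q_{k,a}=P_{k,a}+T_aZ_{k,a}$, we split $F_k=U_k-G_k$, where
$$G_k=\sum_{j<k}\sum_{a\in N_j}\theta_{j,a}Q_{j,a},\qquad U_k=F-\sum_{j<k}\sum_{a\in N_j}\theta_{j,a}(Z_{j,a}-T_aZ_{j,a}).$$
The function $G_k$ is infinitely differentiable.

**The induction claim.** There is $C_1=C_1(s,d)\ge1$ such that, for every $k$ and every anchor $b$ with $Ah(b)\le\ell_k$,
$$|F_{k+1}|_{b,\ell_k}\le C_1,\qquad\max_{|\beta|=m+1}\ \sup_{B(b,\ell_k)}|\partial^\beta G_{k+1}|\le C_1\ell_k^{\alpha-1}. \tag{17}$$

The value of $C_1$ comes from Steps 2 and 3 below. We then choose $R\ge8$ with $C_1R^{\alpha-1}\le1$, and put $M=C_1R^s$. Step 1 defines a constant $M'$ from $M$. The parameter $A$ is chosen last.

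For $k\le0$, (17) follows from (16). Assume it at all levels below $k$. For $j\le k$ and $a\in N_j$, the claim at level $j-1$ gives
$$|F_j|_{a,\ell_j}\le M,\qquad\max_{|\beta|=m+1}\ \sup_{B(a,8\ell_j)}|\partial^\beta G_j|\le\ell_j^{\alpha-1}. \tag{18}$$

**Step 1: the accumulated corrections.** We show by induction on $j\le k$ that
$$[U_j]\le2,\qquad[F_j]+M\le M', \tag{19}$$
and that for $a\in N_j$,
$$|P_{j,a}|_{a,\ell_j}\le M',\qquad|Z_{j,a}|_{a,\ell_j}\le2M',\qquad|F_j-Q_{j,a}|_{a,\ell_j}\le1. \tag{20}$$

Suppose that (20) holds at the levels $i<j$. Then $|Q_{i,a}|_{a,\ell_i}\le M+1$, so $[G_j]\le C(M+1)$ by Lemma 1(d). With this constant, set $M'=2+M+C(M+1)$.

By (5) and Lemma 1(c),
$$[\theta_{i,a}(Z_{i,a}-T_aZ_{i,a})]\le CM'(\ell_i/H(a))^\alpha.$$
Fix $x\in\mathbb R^d$ and consider the pairs $(i,a)$ with $a\in N_i$ and $x\in B(a,4\ell_i)$. There are at most $C$ of them per level. If $(i_0,a_0)$ is one at the coarsest level, then all of them satisfy
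$$H(a)\ge H(a_0)-8\ell_{i_0}\ge A\ell_{i_0}/2.$$
Therefore the sum of $(\ell_i/H(a))^\alpha$ over these pairs is at most $CA^{-\alpha}$.

A Hölder quotient involves only the terms whose supports contain one of its two points. It follows that
$$[U_j]\le1+CM'A^{-\alpha}\le2$$
for large $A$. This proves (19). Lemma 3 now applies with $\nu\le M'$, and gives (20) provided $2K_1^2A^{-\alpha}M'\le1$.

The last condition and (5) also give $[Z_{k,a}]\le1$. By Lemma 1(a,c),
$$\sup_x|U_{k+1}-U_k|_{x,\ell_k}\le C. \tag{21}$$

**Step 2: an active anchor.** Suppose that $b$ is active at level $k$. By (20),
$$Q_{k,a}=T_aU_k-T_aG_k+e_a,$$
where $e_a\in\mathcal P$ and $|e_a|_{a,\ell_k}\le1$. By (W1), on $B(b,\ell_k)$ we have
$$G_{k+1}-T_bU_k=\sum_{a\in N_k}\theta_{k,a}\big\{(G_k-T_aG_k)+(T_aU_k-T_bU_k)+e_a\big\}. \tag{22}$$
At most $C$ terms contribute, and they have $|a-b|<5\ell_k$.

On $B(b,\ell_k)$, each of the three summands in braces has derivatives bounded by $C\ell_k^{s-|\beta|}$ for $|\beta|\le m+1$. For the first, use Taylor's theorem and the second bound in (18). For the second, use $[U_k]\le2$ and Lemma 1(b). For the third, use $|e_a|_{a,\ell_k}\le1$. None of these bounds involves $M$.

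The left side of (22) thus obeys the same bounds. Those of order $m+1$ give the second part of (17). The first part follows from (21) and
$$F_{k+1}=(U_{k+1}-U_k)+(U_k-T_bU_k)-(G_{k+1}-T_bU_k),$$
since the middle term has zero Taylor polynomial at $b$.

**Step 3: an anchor that is not active.** Suppose that $Ah(b)\le\ell_k$ but $H(b)<A\ell_k$. For $j<k$ and $a\in N_j$,
$$|a-b|\ge H(a)-H(b)>A(\ell_j-\ell_k)\ge50\ell_j.$$
So no earlier window meets $B(b,6\ell_k)$. On that ball, $F_k=U_k=F$ and $G_k=0$.

By (16), $|F|_{b,\ell_k}\le1$. Lemma 1(b) and (20) then give $|Q_{k,a}|_{a,\ell_k}\le C$ for all $a\in N_k$ within $5\ell_k$ of $b$. Hence $|\partial^\beta G_{k+1}|\le C\ell_k^{s-|\beta|}$ on $B(b,\ell_k)$ for $|\beta|\le m+1$. On this ball $F_{k+1}=F+(U_{k+1}-U_k)-G_{k+1}$, so (21) yields (17).

The constants obtained in Steps 2 and 3 depend only on $s$ and $d$. Taking $C_1$ larger than both closes the induction.

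**The final residual.** The bound on the predictions is contained in (20), and $[F_\infty]\le M'$ by (19).

For an anchor $b$, choose $k\in\mathbb Z$ with $Ah(b)\le\ell_k<RAh(b)$. By (W3), $F_\infty=F_{k+1}$ near $b$. Thus (17) and Lemma 1(a) give
$$|F_\infty|_{b,h(b)}\le C_1(RA)^s.$$
For any $x\in E$, take an anchor $b$ as in (A2). Lemma 1(a,b), at bandwidth $A^2h(x)$, gives
$$|F_\infty|_{x,h(x)}\le CA^{2s}\big([F_\infty]+|F_\infty|_{b,h(b)}\big).$$
Hence $\|F_\infty\|_{(h)}$ is bounded in terms of $A$, $s$ and $d$. □
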